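# Right Apart, Wrong Together: How Much Can Shared Errors Help a Vote?

Claude

*Autonomous unpublished manuscript*

## Abstract

Positively dependent errors help a team that fails when any belief is wrong, and hurt one that fails only when all are. A majority vote is neither kind of team. We ask how reliable a vote can be when its errors are non-decreasing in independent causes, with no limit on the number of causes or on how they combine.

Independence is never the best case. Up to a factor $1-o(1)$, uniformly in the accuracy, the best module errs independently until the vote is lost and is then wrong unanimously. For a majority of $n$ voters this gives a sharp transition at accuracy $\frac12+\frac12\sqrt{\log n/n}$. Above it, shared causes cannot lower the failure probability by any constant factor. Below it they can, and voters of accuracy $\frac12$ can fail with probability $(1+o(1))\sqrt{\log n/n}$, but no less.

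The main tool is a Harris-type inequality for the event that at least $k$ of $n$ increasing events occur. Positive association alone does not imply it. Associated errors can nearly halve the failure probability of very accurate voters, and we find the exact limiting factor.

## 1 Introduction

A coordinator that distrusts one reading of a teammate can collect several and act on the majority. To certify such a committee, one measures the members' accuracy and computes a binomial tail. Shared errors can make that number far too optimistic, since identical copies vote no better than one of them. We ask whether it can also be too pessimistic.

Beaumaster and Schrater [1] show that the effect of dependence follows from the task. Positively associated errors help where damage overlaps and hurt where it compounds. They trace the association to errors that are non-decreasing in independent causes, and they name voting committees as an application.

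Their sign condition does not cover a vote, however. Damage compounds below the quota and overlaps above it. Their argument also uses the causes only to obtain association. This leaves two questions. What is the best that shared causes can do for a vote? Does it matter that the errors have such causes, once we know that they are associated?

**Contributions.** (1) A lower bound on the probability that at least $k$ of $n$ increasing events occur, matching the binomial tail up to $1-o(1)$ (§4). (2) The asymptotically best shared-cause module at every accuracy, and the accuracy at which it stops gaining on independence (§5). (3) A bound for all associated modules, and a family that attains it in the limit and beats every shared-cause module (§6). Table 1 compares the bounds.

*Table 1: Lower bounds on a majority's failure probability, as a multiple of the independent prediction, at fixed accuracy $a>\frac12$.*

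| assumption on the errors | bound | status |
|---|---|---|
| dominate independence in convex order | order $1/n$ | known [3, 4] |
| positively associated | $1-\frac1{2a}$ | Theorem 3 |
| non-decreasing in independent causes | $1-O(\sqrt{\log n/n})$ | Corollary 1 |

## 2 Related work

**Correlated juries.** Ladha [5] bounds a majority's error from above using pairwise correlations. Berg [6], and recent work on committees of AI agents [7, 8], compute it in specific models, such as voters who are independent given one common factor. We bound it from below over all monotone causal structures.

**Association and stochastic orders.** Associated variables [2] dominate their independent version in the supermodular order [3], and their sum dominates in convex order [4]. Testing with $(S-k+1)_+$, where $S$ counts errors and $k$ is the quota, gives the first row of Table 1. This is the best general bound we know of. Convex order gives no more, because moving the binomial's upper tail onto $k-1$ and $n$ is a mean-preserving spread.

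**Inequalities for increasing events.** Harris's inequality [9] is the case $k=n$. Kahn [10] asked whether every associated law is a limit of increasing functions of independent variables. Gladkov [11] answered no, with an inequality that settles $k=2$ for rare events. For three very accurate voters, our two limits in Theorem 3(b) follow from Gladkov's inequality and a five-point example of Williams [12]. The inequalities of Janson [13] and Baron and Kahn [14] concern other tails: the lower tail, and disjoint occurrences.

We borrow three ideas. Lemma 1 is Harris's induction, in a quadratic form that underlies [11] and that we recall from notes of Gladkov and Zimin. Turning correlation into a differential inequality for a generating function is Janson's method [13]. The sums in Theorem 3(a) are those of the Stein–Chen method [15]. The new ingredient is the capped kernel of Lemma 2.

## 3 The vote and what moves it

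**Setup.** A *module* is a random set $X\subseteq[n]$ of wrong voters, and $S=|X|$. The vote is lost when $S\ge k$, which has probability $R$. *Majority* means $n=2k-1$. A voter of accuracy $a$ has error rate $q=1-a\in(0,1)$.

A module is *associated* if any two non-decreasing functions of $X$ have non-negative covariance. It is a *shared-cause module* if $X$ is a non-decreasing function of finitely many independent real variables, or has a law that is a limit of such laws. This is Kahn's class UI. Shared-cause modules are associated [9]. They include monotone item-response models and all MTP₂ laws [11, Proposition 3.1], which is the property reported for language models' errors in [1].

Let $N_r$ be binomial with parameters $n$ and $r$. The independent prediction is $T(r)=\Pr[N_r\ge k]$. Its derivative $T'(r)=k\binom nk r^{k-1}(1-r)^{n-k}$ is a beta density, increasing up to $(k-1)/(n-1)$. Differentiating $T$ term by term gives

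$$\kappa(r):=r(1-r)T'(r)=\mathbb E[N_r-nr;\,N_r\ge k]\ \ge\ (k-nr)\,T(r).\tag{1}$$

Logarithms are natural. When we assume $\alpha n\le k\le(1-\alpha)n$, the letter $C$ denotes constants that depend only on $\alpha>0$.

A module *surrenders* if $X=[n]$ whenever $S\ge k$. The *surrender module* with base rate $s$ draws independent errors at rate $s$ and, if there are at least $k$ of them, makes every voter wrong.

**Proposition 1 (Independence is never best).** *Let $k<n$. For every $q$ there is a unique surrender module with error rate $q$. It is a shared-cause module, and its failure probability $F(q)$ is less than $T(q)$.*

*Proof.* The final errors are non-decreasing in the initial ones. A voter is finally right when it was initially right and fewer than $k$ others were wrong. The error rate is therefore
$$Q(s)=1-(1-s)\Pr[\mathrm{Bin}(n-1,s)<k].$$
This is a continuous increasing bijection of $[0,1]$, with $Q(s)>s$ on $(0,1)$. Hence $F(q)=T(Q^{-1}(q))<T(q)$. ∎

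Three voters with base rate 0.2 have accuracy 76.8% and lose 10.4% of their votes. Independent voters of that accuracy lose 13.6%. The module spends errors on votes that were lost anyway. We show that, asymptotically, shared causes can do nothing better.

## 4 Shared causes

A function $K(x,y)$ of two subsets of $[n]$ has *increasing differences* if $K(x\cup\{i\},y)-K(x,y)$ is non-decreasing in $y$ for all $x$ and $i$.

**Lemma 1 (Two copies).** *Let $X$ be a shared-cause module and $X'$ an independent copy. If $K$ has increasing differences, then $\mathbb EK(X,X)\ge\mathbb EK(X',X)$.*

*Proof.* The inequality passes to limits, so let $X=f(\omega)$ with finitely many causes. In the first argument of $K$, replace the causes by independent copies one at a time. At step $j$, condition on everything except $\omega_j$ and its copy. Let $h(s,t)$ be the value of $K$ when cause $j$ equals $s$ in the first argument and $t$ in the second. Since $f$ is non-decreasing, $h(s,s)+h(t,t)\ge h(s,t)+h(t,s)$. Averaging shows that the step does not raise the expectation. ∎

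Association is the case $K(x,y)=f(x)g(y)$. We need a kernel that follows the overlap of $x$ and $y$, and stops counting errors once there are enough to lose the vote.

**Lemma 2 (A capped kernel).** *Let $\theta\in(0,1]$, $\lambda=1-\theta$, $b\in\mathbb R$ and $c=b-\lambda(k-1)$. Put $\ell_y(x)=|x|-\lambda|x\cap y|$. Then*
$$K(x,y)=\begin{cases}\theta^{\,k-1-|y|}\min\{\ell_y(x),c\},&|y|<k,\\ \min\{|x|,b\},&|y|\ge k\end{cases}$$
*has increasing differences.*

*Proof.* Fix $x$ and $i\notin x$, and let $d(y)=K(x\cup\{i\},y)-K(x,y)$. For $|y|<k$,
$$d(y)=\theta^{\,k-1-|y|}\min\{w_y,\,(c-\ell_y(x))_+\},$$
where $w_y=\theta$ if $i\in y$ and $w_y=1$ otherwise.

Add an element to $y$ while keeping $|y|<k$. The prefactor is multiplied by $1/\theta$, the weight $w_y$ by at least $\theta$, and $c-\ell_y(x)$ does not fall. So $d$ does not fall.

For $|y|\ge k$, we have $d(y)=\min\{1,(b-|x|)_+\}$. This is at least every earlier value, because $c-\ell_y(x)\le b-|x|$ when $|y|<k$. ∎

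Suppose $R<1$. Call $p>0$ a *residual rate* if $\Pr[i\in X\mid S<k]\ge p$ for every $i$. Then $np\le k-1$, and we write $\Delta=k-np$.

Making a module surrender is a monotone operation that preserves $R$ and the residual rates. So we may always assume surrender, and then every unconditional error rate is also at least $p$.

For $p\le r\le1$, define
$$\Lambda_r(j)=\Bigl(\frac rp\Bigr)^{j}\Bigl(\frac{1-r}{1-p}\Bigr)^{n-j},\qquad \Phi(r)=\mathbb E[\Lambda_r(S);\,S<k].$$
Thus $\Phi(p)=1-R$ and $\Phi(1)=0$. We bound the speed of this descent in terms of $R$.

**Proposition 2 (Descent).** *Let $X$ be a shared-cause module that surrenders, with residual rate $p$. For $r\in[p,1)$ and $b\ge k-1$, use the notation of Lemma 2 with*
$$\theta=\frac{p(1-r)}{r(1-p)},\qquad\lambda=\frac{r-p}{r(1-p)}.$$
*For $|y|<k$, put $m_y=p(n-\lambda|y|)$ and $\delta(y)=\bigl(m_y-\mathbb E\min\{\ell_y(X),c\}\bigr)_+$. Then*

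$$-\Phi'(r)\le\frac{R\,(b-np)}{\kappa(p)}\,T'(r)+\frac{\mathbb E[\Lambda_r(S)\,\delta(X);\,S<k]}{p(1-r)}.\tag{2}$$

*In particular,*

$$-\Phi'(r)\le\frac{R\,(2\Delta+|nr-k|)}{(1-p)\,\kappa(p)}\,T'(r),\qquad \Phi(r)\le\frac{R\,(2\Delta+\sqrt n)}{(1-p)\,\kappa(p)}.\tag{3}$$

*Proof.* Apply Lemma 1 to the kernel of Lemma 2. We have $\ell_X(X)=\theta S$. Also $\mathbb E\min\{S,b\}\ge np$, because $b\ge k-1\ge np$. Therefore

$$\mathbb E\bigl[\theta^{\,k-1-S}\bigl(\theta S-m_X+\delta(X)\bigr);\,S<k\bigr]+R\,(b-np)\ge0.\tag{4}$$

Multiply by $\Lambda_r(k-1)/(p(1-r))=T'(r)/\kappa(p)$. Inequality (2) then follows from the identities
$$\Lambda_r(k-1)\,\theta^{\,k-1-S}=\Lambda_r(S),\qquad \theta S-m_X=\frac pr(S-nr),\qquad \partial_r\Lambda_r(S)=\frac{S-nr}{r(1-r)}\Lambda_r(S).$$

For (3), choose $b$ so that $c=k-1$. On $\{S<k\}$ the cap is inactive, and $\ell_y(X)$ has conditional mean at least $m_y$. On $\{S\ge k\}$ the capped value is $\min\{n-\lambda|y|,k-1\}\ge m_y$. Hence $\delta=0$.

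Next, $\lambda k(1-p)=k(1-p/r)$ is at most $\Delta$ if $nr\le k$, and at most $nr-np$ otherwise. So
$$b-np\le\Delta+\lambda k\le\frac{2\Delta+|nr-k|}{1-p},$$
which gives the first bound. If $\rho$ has density $T'$, the mean and variance of the beta distribution give

$$\mathbb E(n\rho-k)^2\le n/4+1\le n.\tag{5}$$

Integrating the first bound from $r$ to $1$ gives the second. ∎

**Theorem 1 (A Harris inequality for votes).** *Let $\alpha n\le k\le(1-\alpha)n$. If a shared-cause module has residual rate $p$, and $z=(k-np)/\sqrt n\ge2$, then*
$$R\ \ge\ \Bigl(1-C\,\frac{\sqrt{\log z}}{z}\Bigr)\,T(p).$$

*Proof sketch.* If $R\le T(p)$, then (3) bounds $\Phi$, which gives $S$ a Gaussian upper tail below the quota. Association passes this concentration to every subset of the voters. For $r$ near $k/n$, where $T'$ has almost all its mass, we can therefore lower the cap to $b\approx k$ and keep $\delta$ negligible. Integrating (2) gives $1\le(1+o(1))R\Delta/\kappa(p)$, and (1) finishes the argument. The full proof is in Appendix A.

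**Corollary 1 (Independence is nearly best).** *Let $\alpha n\le k\le(1-\alpha)n$. If every error rate of a shared-cause module is at least $q$, and $z=(k-nq)/\sqrt n\ge2$, then*
$$R\ \ge\ \Bigl(1-C\frac{\sqrt{\log z}}z-T'(q)\Bigr)\,T(q).$$
*For fixed $q$, with $k/n-q$ bounded below by a positive constant, the factor is $1-O(\sqrt{\log n/n})$.*

*Proof.* We may assume $R\le T(q)$ and $T'(q)<1$. Since $T$ is convex on $[0,q]$, we have $T(q)\le qT'(q)<q$. So $p=q-T(q)$ is a residual rate, and convexity gives $T(p)\ge(1-T'(q))\,T(q)$. Apply Theorem 1, noting that $\sqrt{\log z}/z$ decreases for $z\ge2$. In the last case, $z$ has order $\sqrt n$ and $T'(q)$ is exponentially small. ∎

## 5 The best module

Corollary 1 says nothing when the voters are close to chance or below it. There surrender gains a great deal, and it remains asymptotically optimal.

**Theorem 2 (Surrender is optimal).** *Let $n\ge3$ and $\alpha n\le k\le(1-\alpha)n$. For every $q\in(0,1)$, a shared-cause module whose error rates are all at least $q$ has*
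$$R\ \ge\ \Bigl(1-C\sqrt{\frac{\log\log n}{\log n}}\Bigr)\,F(q).$$

*Proof.* We may take $n$ large. Let $s=Q^{-1}(q)$ and $F=T(s)$, and assume $R<F$.

*Case 1: $F\ge n^{-1/4}$.* Counting expected errors in the given module and in the surrender module,
$$nq\le k-1+(n-k+1)R,\qquad nq=k-1+(n-k+1)F-\mathbb E(k-1-N_s)_+.$$
Hoeffding's inequality gives $k-ns\le\sqrt{n\log n}$, so the last expectation is at most $2\sqrt{n\log n}$. Hence
$$F-R\le C\sqrt{\log n/n}\le Cn^{-1/4}\sqrt{\log n}\;F,$$
which suffices.

*Case 2: $F<n^{-1/4}$.* Let
$$p=\frac{q-F}{1-F}=\frac{\mathbb E[N_s\mid N_s<k]}{n}=s-\frac{\kappa(s)}{n(1-F)}.\tag{6}$$
This is a residual rate of the given module, since $\Pr[i\in X\mid S<k]\ge(q-R)/(1-R)\ge p>0$.

We claim that $z=(k-np)/\sqrt n\ge\sqrt{\log n}/C$. This is immediate if $p<\alpha/2$. Otherwise $p\in[\alpha/2,1-\alpha]$, and it follows from $T(p)\le F<n^{-1/4}$ and the Berry–Esseen theorem. By Theorem 1, it remains to compare $T(p)$ with $F$.

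The central limit theorem gives $T(\frac{k-1}{n-1})\to\frac12$. So $s\le\frac{k-1}{n-1}\le1-\alpha$, and $T$ is convex on $[p,s]$. Put $v=ns(1-s)$. Hölder's inequality and the fourth central moment of $N_s$ give

$$\kappa(s)\le F^{3/4}(3v^2+v)^{1/4}.\tag{7}$$

Also $F\le\Pr[N_s\ge2]\le(ns)^2$, so $v\ge\alpha\sqrt F$. Therefore
$$F-T(p)\le(s-p)T'(s)=\frac{\kappa(s)^2}{v(1-F)}\le2F\sqrt{3F+F/v}\le CF^{5/4}\le Cn^{-1/16}F.\qquad∎$$

**Corollary 2 (Where shared causes stop helping).** *For majority, let $R^*$ be the infimum of $R$ over shared-cause modules in which every voter has accuracy $a=\frac12+\gamma_n\sqrt{\log n/n}$. As $n\to\infty$:*

*(a) if $\liminf\gamma_n>\frac12$, then $R^*\sim T(1-a)$;*

*(b) if $\gamma_n\to\gamma\in(-\infty,\frac12)$, then $R^*\sim(1-2\gamma)\sqrt{\log n/n}$.*

*Proof.* (a) Independence gives $R^*\le T(q)$. In Corollary 1, $z\to\infty$ and
$$T'(q)=k\binom nk\bigl(q(1-q)\bigr)^{k-1}\le C\sqrt n\,e^{-(2a-1)^2(k-1)}\le Cn^{1/2-2\gamma_n^2}\to0.$$

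(b) By Theorem 2, $R^*\sim F(q)$. Put $\epsilon_n=\sqrt{\log n/n}$. For fixed $x>0$, let $s$ solve $T(s)=x\epsilon_n$. Hoeffding's inequality gives $s\to\frac12$. The Berry–Esseen error is $o(\epsilon_n)$, so $s=\frac12-(\frac12+o(1))\epsilon_n$.

The identity (6) and the bound (7) hold for every base rate. They give
$$Q(s)=s+(1-s)T(s)-\frac{\kappa(s)}n=\frac12-\Bigl(\frac{1-x}2+o(1)\Bigr)\epsilon_n.$$
Since $F$ is increasing, taking $x$ on either side of $1-2\gamma$ proves the claim. ∎

For $0\le\gamma<\frac12$ the independent prediction is $n^{-2\gamma^2+o(1)}$, so below the transition the gain is a power of $n$.

## 6 Association is not enough

**Theorem 3 (Associated errors).**

*(a) For all $1\le k\le n$, an associated module whose error rates are all at least $q$ has*
$$R\ \ge\ \frac{k/n-q}{1-q}\;T(q).$$

*(b) Fix a majority vote with $n\ge3$, and give every voter error rate $q$. As $q\to0$, the infimum of $R/T(q)$ tends to $\frac{n+1}{2n}$ over associated modules, and to $1$ over shared-cause modules.*

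*Proof.* (a) Let $\eta=(k/n-q)/(1-q)\le1$, and assume $\eta>0$. Define $\Phi$ and $\theta$ as in §4 with $p=q$, and put $g(j)=\theta^{(k-1-j)_+}$. By association,
$$\sum_i\mathbb E\bigl[(\mathbf 1_{i\in X}-q)\,g(|X\setminus\{i\}|)\bigr]\ge0.$$
When $S<k$, the sum inside the expectation is $\theta^{k-1-S}(\theta S-m_X)$. Otherwise it is $S-nq\le n-nq$. So (4), and hence (2), holds with $b=n$ and $\delta=0$. Integrating over $[q,1]$ and using (1) gives $\eta T(q)(1-R)\le R(1-T(q))$. Since $\eta\le1$, this implies $R\ge\eta T(q)$.

(b) *Shared causes.* Constants may now depend on $n$. Independence attains the ratio 1, so assume $R\le T(q)=O(q^k)$. Assume surrender, and take $p=q-T(q)\sim q$.

By (3), $\Phi=O(1)$. Also $\Phi(r)\le2^n(1-r)\Phi(\frac12)$ for $r\ge\frac12$, term by term. So $\Phi(r)/(1-r)=O(1)$ on $[p,1)$.

Association gives $R\ge\Pr[i,j\in X]\,p^{k-2}$ for $i\ne j$, so $\Pr[S\ge2]=O(p^2)$. Use (2) with $b=k$. Then $c\ge1$, so the cap is inactive when $S\le1$, and $\delta=O(p^2)$. Integration gives $1-R\le Rk/\kappa(p)+O(p)$. Hence $R\ge(1-o(1))\binom nkq^k\sim T(q)$.

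*Associated modules.* The lower bound $k/n=\frac{n+1}{2n}$ follows from (a). For the upper bound, fix $w\in(0,1)$ and let $\nu$ be the law of independent errors at a small rate $s$. Define $\mu$ by
$$\mu(x)=w\,\nu(x)\ \text{ for }1\le|x|<k,\qquad \mu([n])=m:=\frac kn\binom nks^k,$$
with the remaining mass on $\emptyset$. Its error rate $q$ is continuous in $s$, and $q\sim ws$. Hence $R/T(q)\to w^{-k}k/n$. Since $w$ can be close to 1, it suffices to show that $\mu$ is associated for small $s$.

Let $\mathcal A,\mathcal B$ be non-empty up-sets that do not contain $\emptyset$. There are finitely many such pairs. Let $i$ and $j$ be the sizes of their smallest members.

If $i+j>k$, then $\mu(\mathcal A)\mu(\mathcal B)=O(s^{k+1})$, while $\mu(\mathcal A\cap\mathcal B)\ge m$.

If $i+j\le k$, then $\mu(\mathcal A)\mu(\mathcal B)\sim w^2\nu(\mathcal A)\nu(\mathcal B)$. When $\mathcal A\cap\mathcal B$ has a member of size below $k$, we have $\mu(\mathcal A\cap\mathcal B)\sim w\,\nu(\mathcal A\cap\mathcal B)$. Harris's inequality and $w>w^2$ then suffice.

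Otherwise $i+j=k$, and every smallest member of $\mathcal A$ is disjoint from every smallest member of $\mathcal B$. Let $L$ be the union of the former, so $\emptyset\ne L\ne[n]$. Taking unions maps pairs of smallest members injectively to $k$-sets $U$ with $|U\cap L|=i$. We claim that these are at most a fraction $k/n$ of all $k$-sets. This gives $\mu(\mathcal A)\mu(\mathcal B)\le(w^2+o(1))\,m$, as required.

To prove the claim, split $[n]$ at random into $k-1$ pairs and a singleton. Form a uniform $k$-set $U$ from the singleton and a random member of each pair. If $L$ splits some pair, then $|U\cap L|=i$ has conditional probability at most $\frac12$.

One of $L$ and its complement has even size $e$, with $2\le e\le n-1$. If no pair is split, that set is a union of pairs. This has probability
$$\frac{e-1}{n}\cdot\frac{e-3}{n-2}\cdots\frac1{n-e+2}\le\frac1n,$$
because each numerator is at most the next denominator. The total probability is at most $\frac12+\frac1{2n}=k/n$. ∎

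## 7 Discussion

**A rejection can be trusted.** Suppose a won vote gains 1 and a lost vote costs $h$. The accuracy rule of [1] rejects a committee when $T(q)\ge1/(1+h)$. In the range of Corollary 2(a), a shared-cause committee rejected at cost $h$ is harmful at cost $(1+o(1))h$. Measuring its dependence can overturn an approval, but can overturn only a marginal rejection. Below the transition, the rule can be wrong in either direction.

**The causes matter.** The sign condition of [1] is the same for associated and shared-cause errors. For a vote the two classes differ, by a factor approaching 2. Checking that a joint error table is MTP₂ therefore supports a conclusion that checking association does not.

**Limitations and future work.** The constants in Theorems 1 and 2 are not optimized. For small committees, the explicit bounds are (3) at $r=p$ and Theorem 3(a). Voters of unequal accuracy are covered only through their least error rate, and weighted votes are not covered. We do not know whether surrender is exactly optimal for finite $n$, or the best constant for associated modules at fixed accuracy.

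## A Proof of Theorem 1

**Setting.** Recall that $\Delta=k-np=z\sqrt n$. We have $1-p\ge\alpha$ and $z\le\sqrt n$. By enlarging $C$, we may assume that $z$, and hence $n$, exceeds any given constant depending on $\alpha$. We may also assume that the module surrenders and that $R\le T(p)$. Hoeffding's inequality then gives $R\le e^{-2z^2}$.

Put $t=\sqrt{6n\log z}$, so that $e^{-2t^2/n}=z^{-12}$ and $2\le t\le\alpha\Delta/2$. We allow real arguments in $\Lambda_r$. Write $D$ for binary relative entropy, and recall Pinsker's inequality $D(u\|v)\ge2(u-v)^2$.

*Proof.* *Step 1: the upper tail of $S$.* By (1), $\kappa(p)\ge\Delta R$. So (3) gives

$$\Phi(r)\le3/\alpha\qquad\text{for }p\le r\le1.\tag{8}$$

Take $r=p+t/n$. The function $\Lambda_r$ is increasing, and $\Lambda_r(nr)=e^{nD(r\|p)}\ge z^{12}$. Markov's inequality gives
$$\Pr[S\ge np+t]\le R+z^{-12}\Phi(r)\le Cz^{-12}.$$

Because (2) divides by $p$, we need a version of this bound that carries a factor $p$. We claim that $\Pr[S\ge2]\le C\min\{1,np\}^2$. This is trivial if $np\ge1$. Otherwise it follows from (8) at $r=2/n$, since $\Lambda_{2/n}(2)\ge e^{-2}(2/np)^2$ and $R\le T(p)\le(np)^2$.

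Moreover $\min\{1,np\}\le Cpz^2$. This is clear if $p\ge\alpha/2$, and otherwise $z^2\ge\alpha^2n/4$. Since $np+t\ge2$, the geometric mean of the two tail bounds gives

$$\Pr[S\ge np+t]\le Cp\,z^{-4}.\tag{9}$$

*Step 2: the cap.* Let $W=\{r:|nr-k|\le t\}$. For $r\in W$, we have $r>p$ and $\alpha/2\le r\le1-\alpha/2$. Hence $0<\lambda n\le C\Delta$. Set
$$j_0=k-2t,\qquad c=p(n-\lambda j_0)+3t,\qquad b=c+\lambda(k-1).$$
Using $\lambda(1-p)nr=nr-np$, we obtain
$$b-k=\bigl(1-\lambda(1-p)\bigr)(nr-k)+\lambda(2pt-1)+3t\ \in\ [2t-1,\ 6t].$$
So $b$ is admissible in Proposition 2, and $b-np\le\Delta+6t$.

*Step 3: what the cap removes.* Fix $r\in W$ and $|y|<k$. Put $V=|X\setminus y|-p(n-|y|)$ and $u=t/\lambda\ge t$. Then
$$\ell_y(X)-c=p\lambda(j_0-|y|)+\bigl(\theta(S-np)-t\bigr)+\lambda(V-2u).$$

On $\{S<k\}$, the capped value is $\ell_y(X)-(\ell_y(X)-c)_+$, and $\ell_y(X)$ has conditional mean at least $m_y$. On $\{S\ge k\}$, the capped value is at least $\min\{m_y,c\}\ge m_y-p\lambda(j_0-|y|)_+$. Hence

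$$\delta(y)\le p\lambda(j_0-|y|)_++\Delta\Pr[S\ge np+t]+\lambda n\Pr[V>2u].\tag{10}$$

The last probability is zero if $u\ge n$, so suppose $u<n$. The variable $|X\cap y|$ lies in $[0,n]$ and has mean at least $p|y|$. Therefore $\Pr[|X\cap y|\ge p|y|-u]\ge u/n$.

This event and $\{V>2u\}$ are increasing, and together they imply $S\ge np+t$. By association,
$$\Pr[V>2u]\le\frac nu\Pr[S\ge np+t]=\frac{\lambda n}{t}\Pr[S\ge np+t].$$
Since $\lambda n\le C\Delta$ and $\Delta/t\le z$, inequalities (9) and (10) give

$$\delta(y)\le Cp\Delta\,\bigl(\mathbf 1[|y|<j_0]+z^{-3}\bigr).\tag{11}$$

*Step 4: small sets carry little weight.* Let $r\in W$ and $r_0=j_0/n$, so that $p\le r_0\le r-t/n$. The ratio $\Lambda_r(j)/\Lambda_{r_0}(j)$ increases in $j$. At $j=j_0$ it equals $e^{-nD(r_0\|r)}\le z^{-12}$. By (8),
$$\mathbb E[\Lambda_r(S);\,S<j_0]\le z^{-12}\Phi(r_0)\le Cz^{-12}.$$
Together with (8) and (11), this bounds the last term of (2) by $C\Delta z^{-3}$. The window $W$ has length $2t/n\le\Delta/n$, and $\Delta^2/n=z^2$. So
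$$\int_W-\Phi'(r)\,dr\le\frac{R\,(\Delta+6t)}{\kappa(p)}+\frac Cz.$$

*Step 5: integration.* Let $\rho$ have density $T'$. By Hoeffding's inequality,
$$\Pr[\rho\notin W]=T\Bigl(\frac{k-t}n\Bigr)+1-T\Bigl(\frac{k+t}n\Bigr)\le2z^{-12}.$$
Outside $W$ we use the first bound in (3). With (5) and the Cauchy–Schwarz inequality, it gives
$$\int_{[p,1]\setminus W}-\Phi'(r)\,dr\le\frac{R}{\alpha\,\kappa(p)}\,\mathbb E\bigl[2\Delta+|n\rho-k|;\ \rho\notin W\bigr]\le\frac{CR\Delta}{\kappa(p)}\,z^{-6}.$$

The two integrals sum to $\Phi(p)-\Phi(1)=1-R$. Since $\kappa(p)\ge\Delta T(p)$ and $R\le e^{-2z^2}$,
$$1-e^{-2z^2}-\frac Cz\ \le\ \frac R{T(p)}\Bigl(1+\frac{6t}\Delta+Cz^{-6}\Bigr).$$
Finally, $t/\Delta=\sqrt{6\log z}/z$, which proves the theorem. ∎
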